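# A short convergence proof for the inertial proximal strictly contractive Peaceman–Rachford splitting method with an indefinite term

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex programming; Peaceman–Rachford splitting method; Inertial step; Indefinite proximal term; Global convergence

**Abstract.** We give a short, self-contained proof of the convergence and complexity theorems of Deng and Liu for the inertial proximal strictly contractive Peaceman–Rachford splitting method (IPSCPRSM). One elementary inequality is applied to both halves of an iteration, and the parallelogram law then absorbs the indefinite term. As in the original work, we assume that a saddle point exists and that the inertial terms satisfy a summability condition. The proof covers all the original proximal parameters and allows any bound below 1 on the inertial parameters. It shows that the feasibility and objective residues are square summable, with best-iterate rate $o(1/\sqrt{k})$. The iterates converge to a saddle point if the quadratic part of the first subproblem is positive definite. Under the original parameters, this excludes only one degenerate case, in which the assertion is false.

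## 1. Introduction

This paper concerns the two-block convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_i\in\mathcal X_i,\ i=1,2\}. \tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, hence continuous, $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. For a penalty parameter $\beta>0$ and a multiplier $\lambda\in\mathbb R^l$, put

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^T(A_1x_1+A_2x_2-b)+\frac\beta2\|A_1x_1+A_2x_2-b\|^2. \tag{1.2}$$

The alternating direction method of multipliers (ADMM) [1,2] minimizes (1.2) over each block in turn and then updates $\lambda$. The Peaceman–Rachford splitting method (PRSM) [3,4] updates $\lambda$ after each block, and it may fail to converge. He et al. [5] restored convergence by damping both updates with a factor $\alpha\in(0,1)$. Gu et al. [6] added proximal terms to that scheme. Indefinite proximal terms for ADMM and its symmetric variants were studied in [7–9].

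Alvarez and Attouch [10] analyzed inertial extrapolation for the proximal point method. Chen et al. [11,12] carried the technique over to proximal ADMM, and Dou et al. [13] to the PRSM. Deng and Liu [14] combined it with an indefinite term. With $w=(x_1,x_2,\lambda)$, starting points $w^{-1},w^0$ and $\alpha\in(0,1)$, their IPSCPRSM is

$$\begin{cases}
\bar w^k=w^k+\rho_k(w^k-w^{k-1}),\\
x_1^{k+1}\in\arg\min_{x_1\in\mathcal X_1}\{\mathcal L_\beta(x_1,\bar x_2^k,\bar\lambda^k)+\frac12\|x_1-\bar x_1^k\|_C^2\},\\
\lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta(A_1x_1^{k+1}+A_2\bar x_2^k-b),\\
x_2^{k+1}\in\arg\min_{x_2\in\mathcal X_2}\{\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12})+\frac12\|x_2-\bar x_2^k\|_D^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b).
\end{cases} \tag{1.3}$$

They take $0\le\rho_k\le1/3$ and

$$\begin{gathered}
C=r_1I-\beta A_1^TA_1,\qquad D=\tau r_2I-\beta A_2^TA_2,\\
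r_1\ge\beta\|A_1^TA_1\|,\qquad r_2>\beta\|A_2^TA_2\|,\qquad \tfrac{1+\alpha}2<\tau<1.
\end{gathered} \tag{1.4}$$

Their main results are global convergence [14, Theorem 3.1] and a best-iterate rate [14, Theorem 3.2]. The analysis has nine lemmas, one of them quoted from [13]. It introduces a predictor sequence and several block matrices, following the prediction–correction framework described in [15]. The related analysis in [6] and the later multi-step extension [16] also rest on variational inequalities for the whole iteration.

We analyze half an iteration instead. Throughout, $C$ and $D$ are any symmetric matrices such that

$$C\succeq0,\qquad E:=D+\frac{1-\alpha}2\beta A_2^TA_2\succ0. \tag{1.5}$$

For convergence of the iterates, and nowhere else, we also need

$$C+\beta A_1^TA_1\succ0. \tag{1.6}$$

**Remark 1.1.** The choice (1.4) satisfies (1.5), because it gives $E=\tau r_2I-\frac{1+\alpha}2\beta A_2^TA_2$. It also gives $C+\beta A_1^TA_1=r_1I$, so (1.6) holds unless $r_1=0$, which forces $A_1=0$. Section 4 settles that case. Under (1.5) and (1.6), both subproblems are strongly convex and have unique solutions. Without (1.6), our results concern any sequence that satisfies (1.3).

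**Remark 1.2.** One of the lemmas in [14] is false as stated. Lemma 3.7 there asserts that $\sum_k\|w^k-w^*\|_H^2<\infty$ for every saddle point $w^*$, and the proof of Lemma 3.8 there uses this. Section 4 gives a counterexample. Our proof uses no lemma of [14], so it also closes this gap.

In summary, we prove both theorems of [14] under (1.5), the existence of a saddle point and the inertial condition of [14] with $1/3$ replaced by any $\rho<1$, adding (1.6) for the iterates. The simplification comes from Lemma 3.1, which consists of one optimality condition and three expansions of a square. Applied twice, it replaces the predictor, the matrix factorization, the semi-definiteness calculations and the quoted lemma. We also keep the Lagrangian gap in the descent inequality, so the objective values need no separate estimate. The remaining steps are classical, and we prove and credit them where they occur.

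Section 2 fixes the notation, and Section 3 contains the proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

For a symmetric matrix $P$, possibly indefinite, we write $\|x\|_P^2=x^TPx$. Let $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$ and

$$r^k=A_1x_1^k+A_2x_2^k-b,\qquad r^{k+\frac12}=A_1x_1^{k+1}+A_2\bar x_2^k-b,\qquad (\Delta x_1^k,\Delta x_2^k,\Delta\lambda^k)=w^{k+1}-\bar w^k.$$

By (1.3),

$$r^{k+1}-r^{k+\frac12}=A_2\Delta x_2^k,\qquad r^{k+1}+r^{k+\frac12}=-\frac1{\alpha\beta}\Delta\lambda^k. \tag{2.1}$$

For $\lambda,a\in\mathbb R^l$, define

$$\Phi(\lambda,a)=\frac1{2\alpha\beta}\|\lambda-\alpha\beta a\|^2+(1-\alpha)\beta\|a\|^2,$$

and define symmetric matrices $H$ and $G$ by

$$\|w\|_H^2=\|x_1\|_C^2+\|x_2\|_D^2+\Phi(\lambda,A_2x_2), \tag{2.2}$$

$$\|w\|_G^2=\|x_1\|_C^2+\|x_2\|_E^2+\frac{2(1-\alpha)}\beta\Big\|\lambda-\frac\beta2A_2x_2\Big\|^2. \tag{2.3}$$

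Expanding the squares shows that, under (1.4), these are the matrices (2.4) and (2.5) of [14]. We need $G$ only to state Theorem 3.2. Since $D+(1-\alpha)\beta A_2^TA_2\succeq E$, we have

$$\|w\|_H^2\ge\|x_1\|_C^2+\|x_2\|_E^2+\frac1{2\alpha\beta}\|\lambda-\alpha\beta A_2x_2\|^2\ge0. \tag{2.4}$$

### 2.1. Variational inequality characterization

Let $\Omega=\mathcal X_1\times\mathcal X_2\times\mathbb R^l$, and let $\Omega^*$ be the set of saddle points of the Lagrangian of (1.1). Thus $w^*\in\Omega$ belongs to $\Omega^*$ exactly when $A_1x_1^*+A_2x_2^*=b$ and

$$f_i(x_i):=\theta_i(x_i)-\theta_i(x_i^*)-(\lambda^*)^TA_i(x_i-x_i^*)\ge0,\qquad\forall x_i\in\mathcal X_i,\ i=1,2. \tag{2.5}$$

In that case $\theta(x^*)$ is the optimal value of (1.1). For $k\ge1$, the Lagrangian gap relative to $w^*$ is

$$g_k:=f_1(x_1^k)+f_2(x_2^k)=\theta(x^k)-\theta(x^*)-(\lambda^*)^Tr^k\ge0. \tag{2.6}$$

We also use the standard first-order optimality condition. If $f$ is convex, $q$ is differentiable, and $x^+$ minimizes $f+q$ over a convex set $\mathcal X$, then

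$$f(x)-f(x^+)+(x-x^+)^T\nabla q(x^+)\ge0,\qquad\forall x\in\mathcal X. \tag{2.7}$$

## 3. Convergence analysis

We first estimate one half step and add two copies of the estimate. We then account for the inertial step and deduce the theorems.

### 3.1. Half-step reformulation

**Assumption 3.1.** There is $\rho<1$ such that $0\le\rho_k\le\rho$ for all $k$, and

$$\sum_{k=0}^\infty\rho_k\|w^k-w^{k-1}\|_H^2<\infty. \tag{3.1}$$

**Assumption 3.2.** The set $\Omega^*$ is nonempty.

The first is Assumption 3.1 of [14] with a weaker bound on $\rho$. The second is taken as a standing hypothesis in [14, Section 2.1].

After the extrapolation, (1.3) performs two operations of the form

$$\begin{cases}
x^+\in\arg\min_{x\in\mathcal X}\{f(x)-\lambda^TAx+\frac\beta2\|Ax+a\|^2+\frac12\|x-\bar x\|_P^2\},\\
\lambda^+=\lambda-\alpha\beta s,\qquad s=Ax^++a.
\end{cases} \tag{3.2}$$

Their data are as follows.

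| | $f$ | $\mathcal X$ | $A$ | $P$ | $\bar x$ | $a$ | $\lambda$ | $\lambda^+$ | $s$ |
|---|---|---|---|---|---|---|---|---|---|
| First half | $\theta_1$ | $\mathcal X_1$ | $A_1$ | $C$ | $\bar x_1^k$ | $A_2\bar x_2^k-b$ | $\bar\lambda^k$ | $\lambda^{k+\frac12}$ | $r^{k+\frac12}$ |
| Second half | $\theta_2$ | $\mathcal X_2$ | $A_2$ | $D$ | $\bar x_2^k$ | $A_1x_1^{k+1}-b$ | $\lambda^{k+\frac12}$ | $\lambda^{k+1}$ | $r^{k+1}$ |

Since $\lambda-\beta s=\lambda^+-(1-\alpha)\beta s$, condition (2.7) for (3.2) reads

$$f(x)-f(x^+)\ge(x-x^+)^T\big\{A^T[\lambda^+-(1-\alpha)\beta s]-P(x^+-\bar x)\big\},\qquad\forall x\in\mathcal X. \tag{3.3}$$

**Lemma 3.1.** *In (3.2), let $f$ and $\mathcal X$ be convex with $0\in\mathcal X$ and $f(0)=0$, and let $P$ be any symmetric matrix. Then*

$$2f(x^+)+\|x^+-\bar x\|_P^2+(1-\alpha)\beta\|s\|^2\le\|\bar x\|_P^2-\|x^+\|_P^2+\Phi(\lambda,a)-\Phi(\lambda^+,Ax^+). \tag{3.4}$$

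**Proof.** Taking $x=0$ in (3.3) gives

$$2f(x^+)\le2(\lambda^+)^TAx^+-2(1-\alpha)\beta\,s^TAx^+-2(x^+)^TP(x^+-\bar x).$$

Because $\lambda-\alpha\beta a=\lambda^++\alpha\beta Ax^+$ and $a=s-Ax^+$, the three products on the right satisfy

$$\begin{aligned}
2(\lambda^+)^TAx^+&=\frac1{2\alpha\beta}\big(\|\lambda-\alpha\beta a\|^2-\|\lambda^+-\alpha\beta Ax^+\|^2\big),\\
-2s^TAx^+&=\|a\|^2-\|Ax^+\|^2-\|s\|^2,\\
-2(x^+)^TP(x^+-\bar x)&=\|\bar x\|_P^2-\|x^+\|_P^2-\|x^+-\bar x\|_P^2.
\end{aligned}$$

Substitution gives (3.4). $\square$

The first of these identities is the one behind the nonexpansiveness of the reflections in Lions and Mercier [4].

### 3.2. Global convergence

Define

$$e_k=\|\Delta x_1^k\|_C^2+\|\Delta x_2^k\|_E^2+\frac{1-\alpha}{2\alpha^2\beta}\|\Delta\lambda^k\|^2.$$

By (1.5), each of the three terms is nonnegative.

**Lemma 3.2.** *Let $\{w^k\}$ satisfy (1.3). For every $w^*\in\Omega^*$ and $k\ge0$,*

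$$2g_{k+1}+e_k\le\|\bar w^k-w^*\|_H^2-\|w^{k+1}-w^*\|_H^2. \tag{3.5}$$

**Proof.** Move the origin to $w^*$. We have

$$\theta_i(x_i)-\lambda^TA_ix_i=f_i(x_i)-(\lambda-\lambda^*)^TA_i(x_i-x_i^*)+\text{a term independent of }x_i,$$

and $A_1x_1+A_2x_2-b=A_1(x_1-x_1^*)+A_2(x_2-x_2^*)$. Hence $\{w^k-w^*\}$ satisfies (1.3) with $b=0$ and with the translates of $f_i$ and $\mathcal X_i$ in place of $\theta_i$ and $\mathcal X_i$. We may therefore assume that $w^*=0$, $b=0$ and $\theta_i=f_i$, so that $0\in\mathcal X_i$ and $\theta_i(0)=0$.

Apply Lemma 3.1 to both half steps and add. The term $\Phi(\lambda^{k+\frac12},A_1x_1^{k+1})$ cancels, and (2.2) gives

$$2g_{k+1}+\|\Delta x_1^k\|_C^2+\|\Delta x_2^k\|_D^2+(1-\alpha)\beta\big(\|r^{k+\frac12}\|^2+\|r^{k+1}\|^2\big)\le\|\bar w^k\|_H^2-\|w^{k+1}\|_H^2.$$

By (2.1) and the parallelogram law,

$$\|r^{k+\frac12}\|^2+\|r^{k+1}\|^2=\frac12\|A_2\Delta x_2^k\|^2+\frac1{2\alpha^2\beta^2}\|\Delta\lambda^k\|^2.$$

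The left side of the preceding inequality is therefore $2g_{k+1}+e_k$. $\square$

Inequality (3.5) is equivalent to [14, Lemma 3.4] at $w=w^*$, and a close variant appears in [6, Lemma 3.2]. What is new here is its derivation. The last step also explains the threshold $(1+\alpha)/2$ in (1.4): the two residuals supply exactly the term $\frac{1-\alpha}2\beta A_2^TA_2$ that turns $D$ into $E$.

The next lemma uses the argument of Alvarez and Attouch [10]; see also [11].

**Lemma 3.3.** *Let $\{w^k\}$ satisfy (1.3), and suppose that (1.5) and Assumption 3.1 hold. For every $w^*\in\Omega^*$, the sequence $\{\|w^k-w^*\|_H^2\}$ converges and $\sum_{k=0}^\infty(2g_{k+1}+e_k)<\infty$.*

**Proof.** Put $\varphi_k=\|w^k-w^*\|_H^2\ge0$ and $t_k=\max\{\varphi_k-\varphi_{k-1},0\}$. Expanding the square gives

$$\|\bar w^k-w^*\|_H^2=\varphi_k+\rho_k(\varphi_k-\varphi_{k-1})+\delta_k,\qquad\delta_k:=\rho_k(1+\rho_k)\|w^k-w^{k-1}\|_H^2,$$

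and $\sum\delta_k<\infty$ by (3.1). Thus (3.5) implies

$$\varphi_{k+1}-\varphi_k+2g_{k+1}+e_k\le\varepsilon_k:=\rho t_k+\delta_k. \tag{3.6}$$

In particular $t_{k+1}\le\rho t_k+\delta_k$. Summing yields $(1-\rho)\sum_{k=0}^nt_k\le t_0+\sum_{k=0}^\infty\delta_k$ for every $n$, so $\sum\varepsilon_k<\infty$. By (3.6), the nonnegative sequence $\varphi_k+\sum_{j\ge k}\varepsilon_j$ decreases by at least $2g_{k+1}+e_k\ge0$ at step $k$. It therefore converges, and its decrements are summable. Since $\sum_{j\ge k}\varepsilon_j\to0$, both assertions follow. $\square$

**Theorem 3.1.** *Let $\alpha\in(0,1)$, $\beta>0$, and let $\{w^k\}$ satisfy (1.3). Suppose that (1.5) and Assumptions 3.1 and 3.2 hold, and let $\theta^*$ be the optimal value of (1.1). Then:*

*(i) $\sum_{k=1}^\infty\|r^k\|^2<\infty$, and in particular $r^k\to0$;*

*(ii) $\sum_{k=1}^\infty|\theta(x^k)-\theta^*|^2<\infty$, and in particular $\theta(x^k)\to\theta^*$;*

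*(iii) if (1.6) also holds, then $\{w^k\}$ converges to a point of $\Omega^*$.*

**Proof.** (i) By Lemma 3.3, $\sum e_k<\infty$. Since $C\succeq0$ and $E\succ0$, the sequences $C\Delta x_1^k$, $\Delta x_2^k$ and $\Delta\lambda^k$ are square summable. By (2.1), so are $r^{k+\frac12}$ and $r^{k+1}$.

(ii) By (2.6), $\theta(x^k)-\theta^*=g_k+(\lambda^*)^Tr^k$. The first term is nonnegative and summable by Lemma 3.3, and the second is square summable by (i).

(iii) Let $N(w)^2=\|w\|_H^2+\beta\|A_1x_1+A_2x_2\|^2$. If $N(w)=0$, then (2.4) gives $x_2=0$, $\lambda=0$ and $Cx_1=0$. It follows that $A_1x_1=0$, and then $x_1=0$ by (1.6). So $N$ is a norm. By Lemma 3.3 and (i),

$$N(w^k-w^*)^2=\|w^k-w^*\|_H^2+\beta\|r^k\|^2\quad\text{converges for every }w^*\in\Omega^*. \tag{3.7}$$

Hence $\{w^k\}$ is bounded, and some subsequence $\{w^{k_j+1}\}$ tends to a point $w^\infty\in\Omega$. By (i), $A_1x_1^\infty+A_2x_2^\infty=b$.

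Let $k=k_j\to\infty$ in (3.3) for each half step. By the proof of (i), $s\to0$ and $P(x^+-\bar x)\to0$ in both cases. Also $\lambda^+\to\lambda^\infty$ in both cases, because $\lambda^{k+\frac12}=\lambda^{k+1}+\alpha\beta r^{k+1}$. The limiting inequalities are (2.5) with $w^\infty$ in place of $w^*$, so $w^\infty\in\Omega^*$. By (3.7), $N(w^k-w^\infty)$ converges, and it tends to zero along a subsequence. Therefore $w^k\to w^\infty$. $\square$

The end of this proof is Opial's argument [17]. The use of $r^k\to0$ to control $A_1x_1^k$ also appears in [6], and carrying the gap through a Lyapunov inequality is common in primal–dual analysis (see, e.g., [18]).

The rates now follow from the usual tail estimate for a convergent series, as in [11].

**Theorem 3.2.** *Let $\alpha\in(0,1)$, $\beta>0$, and let $\{w^k\}$ satisfy (1.3). If (1.5) and Assumptions 3.1 and 3.2 hold, then, as $k\to\infty$,*

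$$\min_{1\le i\le k}\Big(\|w^i-\bar w^{i-1}\|_G+\|r^i\|+|\theta(x^i)-\theta^*|\Big)=o(1/\sqrt k).$$

**Proof.** Denote the expression in parentheses by $a_i$. Since $E\succ0$, (2.3) gives $\|w^{k+1}-\bar w^k\|_G^2\le c\,e_k$ for some constant $c$. Lemma 3.3 and Theorem 3.1(i)–(ii) then show that $\sum a_i^2<\infty$. Hence

$$\frac k2\min_{1\le i\le k}a_i^2\le\sum_{k/2<i\le k}a_i^2\to0.\qquad\square$$

This contains the three estimates of [14, Theorem 3.2] and shows that they hold at a common index.

## 4. Counterexamples

Deng and Liu [14, Section 4] showed that the threshold $(1+\alpha)/2$ cannot be lowered. A slight variant of their example shows that (1.6) and (3.1) cannot be dropped, and justifies Remark 1.2. Consider

$$\min\{0\mid0\cdot x_1+x_2=0,\ x_1\in[-1,1],\ x_2\in\mathbb R\},$$

for which $\Omega^*=[-1,1]\times\{0\}\times\{0\}$. In (1.4), take $\alpha=1/2$, $\beta=1$, $\tau=4/5$ and $r_2=21/20$. Then $C=r_1$ and $D=-4/25$.

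**The case $r_1=0$.** Every point of $[-1,1]$ solves the first subproblem. Thus $w^k=((-1)^k,0,0)$, $k\ge0$, with $w^{-1}=w^0$, satisfies (1.3) and (3.1) but does not converge.

This freedom of choice is the only obstruction. In any instance of (1.1) with $A_1=0$ and $C=0$, the first subproblem just minimizes $\theta_1$ over $\mathcal X_1$, and the other variables do not depend on $x_1$. Under the remaining hypotheses, apply Theorem 3.1(iii) with $C=I$ and with $\mathcal X_1$ replaced by one such minimizer. It shows that $(x_2^k,\lambda^k)$ converges. So $\{w^k\}$ converges to a point of $\Omega^*$ exactly when the chosen minimizers $x_1^k$ converge.

**Lemma 3.7 of [14].** Let $r_1=1$ and $w^{-1}=w^0=0$. Then $w^k=0$ for all $k$, and (3.1) holds. For the saddle point $w^*=(1,0,0)$, we have $\|w^k-w^*\|_H^2=1$ for all $k$, so these numbers are not summable.

**Condition (3.1).** Let $r_1=1$, $\rho_k=1/4$ and $w^{-1}=w^0=(0,10,1)$. If $\bar w^k=c\,w^0$, then (1.3) gives $\lambda^{k+\frac12}=-4c$ and $w^{k+1}=-\frac23c\,w^0$. Hence $w^k=c_kw^0$, where $c_{-1}=c_0=1$ and $c_{k+1}=-\frac56c_k+\frac16c_{k-1}$. The solution is

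$$c_k=\frac57(-1)^k+\frac27\,6^{-k},$$

so $r^k=10c_k$ does not tend to zero. Thus the bound $\rho_k<1/3$ alone does not ensure convergence.

## 5. Conclusion

The convergence and complexity theorems for IPSCPRSM follow from one half-step inequality, the parallelogram law and the classical inertial argument. The proof requires a saddle point, Assumption 3.1 and the matrix condition (1.5), together with (1.6) for convergence of the iterates. It covers the parameters of [14], avoids the faulty summability lemma, and extends the bound on the inertial parameters from $1/3$ to any constant below 1.
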